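# Equivalent Rewritings on Conjunctive Views with Binding Patterns under Unary Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a query has an equivalent conjunctive execution plan over views with binding patterns, when the data satisfies unary inclusion dependencies. Romero, Preda, Amarilli and Suchanek solved this problem in polynomial time for atomic queries and path views. We extend their bound to all conjunctive views with at most one input, over relations of any arity, and to all self-join-free conjunctive queries of bounded hypertree width. On path views, these queries may also have self-joins. For arbitrary conjunctive queries, the problem is NP-complete if views have at most one input. With any number of inputs it is EXPTIME-complete, and two inputs and an atomic query suffice for hardness. Finally, for atomic queries and connected views with one input, we compute in polynomial time a compressed form of a shortest plan, which can be exponentially long.

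## 1 Introduction

Many databases are published only through functions, such as the operations of a Web service. The client supplies input values, and the function returns the matching answers to a fixed query. These functions are modelled as views with binding patterns [24]. A user who has a different query must compose several calls, and needs to know whether the composition returns exactly the right answers.

For example, suppose that a book service offers two functions, whose inputs are underlined:

$$\begin{aligned}
\mathit{getEdition}(\underline b,e,p)&\leftarrow \mathit{edition}(b,e),\ \mathit{publisher}(e,p)\\
\mathit{getCatalogue}(\underline p,b,x,y)&\leftarrow \mathit{publisher}(e,p),\ \mathit{edition}(b,e),\ \mathit{author}(b,x),\ \mathit{year}(e,y)
\end{aligned}$$

A user wants the authors of *Dune* and the years of its editions:

$$q(x,y)\leftarrow \mathit{author}(\mathit{Dune},x),\ \mathit{edition}(\mathit{Dune},e),\ \mathit{year}(e,y).$$

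We can call *getEdition* on *Dune*, call *getCatalogue* on the publishers obtained, and keep the rows about *Dune*. If every edition has a publisher, this plan always returns the answers to $q$, so it is an *equivalent rewriting*. The assumption on publishers is a unary inclusion dependency (UID).

When the dependencies are cyclic, they guarantee the success of infinitely many sequences of calls, and a naive search for a plan need not terminate. Romero, Preda, Amarilli and Suchanek [25] showed that the existence of a rewriting can still be decided in polynomial time if the relations are binary, the query is a single atom $r(a,x)$, and each function is a path that starts at its only input. They left non-path functions as future work. In our example, the query is not atomic and *getCatalogue* is not a path.

We determine the complexity of the problem under UIDs for conjunctive queries and functions:

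| Queries | Functions | Complexity |
|---|---|---|
| atomic | paths | in PTIME [25] |
| self-join-free, bounded hypertree width | arbitrary, at most one input | PTIME-complete |
| bounded hypertree width | paths | PTIME-complete |
| arbitrary | arbitrary, at most one input | NP-complete |
| atomic, or arbitrary | arbitrary, up to two inputs or any number | EXPTIME-complete |

For atomic queries, the shape of the functions is thus irrelevant to tractability, while a second input rules out any polynomial-time algorithm.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and Section 5 describes the algorithm. The proofs are in the appendix.

## 2 Related Work

**Path Views.** The closest work is [25], which intersects a context-free language derived from the UIDs with a regular language derived from the functions. It also enumerates rewritings, without a polynomial bound on the time to produce one. We keep the idea that the problem has a context-free structure, but our proofs do not use the results of [25].

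**Rewritings without Constraints.** Without binding patterns or constraints, the existence of a rewriting is NP-complete [23]. In that setting it is in PTIME for acyclic self-join-free queries and arbitrary views (Chekuri and Rajaraman [11]). It is also in PTIME for acyclic queries and acyclic views of bounded weak head arity (Geck et al. [15]). Our two tractable cases are modelled on these results, and show that they survive the addition of both UIDs and single-input binding patterns.

**Rewritings under Constraints.** Deutsch, Ludäscher and Nash [12] and Benedikt et al. [7] reduce the existence of plans to entailment under dependencies; see [4] for a recent account. Our Lemma 5.2 is an instance of their method, and its notion of accessible value also appears in [13]. The lemma is not an algorithm, because the chase can be infinite.

Amarilli and Benedikt [2] prove NP-completeness under inclusion dependencies of bounded width, for access methods on single relations rather than on joins. Benedikt et al. [6] prove decidability for conjunctive views under linear rules, without binding patterns. One could also treat accessibility by generic reasoning on rules that export one variable, but such reasoning is 2EXPTIME-complete [3]. To our knowledge, none of these works gives the bounds above.

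**Query Answering under UIDs.** It is known that a match extends in at most one way inside the anonymous part of the chase; see, e.g., [5, 19, 21]. Bienvenu et al. [8] used this to show that tractable classes of queries stay tractable in DL-Lite. Lemmas 5.3 and A.2 adapt their idea to any arity. These lemmas concern a single query, whereas a plan can make exponentially many calls. Our additions are Lemmas 5.5 and 5.6, which reduce the effect of all distant calls to pushdown reachability [9].

## 3 Preliminaries

**Global Schema.** The schema is a finite set of relations of positive arity, and is part of the input. We write $R[i]$ for the $i$-th *position* of $R$. For binary $r$, the atom $r^-(u,v)$ means $r(v,u)$. An *instance* $I$ is a finite or infinite set of facts, and $\mathrm{dom}(I)$ is its set of elements. Elements may be constants or other values. Homomorphisms fix constants.

**Inclusion Dependencies.** The UID $R[i]\leadsto R'[j]$ says that every element occurring at $R[i]$ also occurs at $R'[j]$. We denote the given set of UIDs by $\Sigma$. We assume that it is transitively closed, which can be ensured in polynomial time.

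**Queries.** A *query* $q(\bar x)\leftarrow P$ has as its body a nonempty finite set $P$ of atoms over variables and constants. The *head variables* $\bar x$ occur in $P$, and the other variables are *existential*. We also regard $P$ as an instance. An *atomic query* has the form $q(x)\leftarrow r(a,x)$ with $a$ a constant.

A *match* of $P$ in $I$ is a homomorphism $h:P\to I$, and its *image* is the set of elements of $h(P)$. The result $q(I)$ consists of the tuples $h(\bar x)$. Linking atoms that share a variable divides $P$ into *components*. If there is only one, $P$ is *connected*.

**Functions.** A *function* is a query $f(\underline{\bar u},\bar v)\leftarrow P$ whose head variables are divided into *inputs* $\bar u$ and *outputs* $\bar v$. Distinct functions use distinct variables. A function is *single-input* if it has at most one input. A *path function* has a body $r_1(x_0,x_1),\dots,r_n(x_{n-1},x_n)$, with inverses allowed, and its only input is $x_0$.

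**Execution Plans.** A *plan* $\pi$ over a set $\mathcal F$ of functions is a finite sequence of calls, together with a tuple of head variables that occur in them. A *call* replaces the head variables of a function by variables or constants. Each input must be a constant or a variable of an earlier call. We identify $\pi$ with the query obtained by expanding each call into its body, with fresh existential variables.

The plan is a *rewriting* of $q$ if $\pi(I)=q(I)$ for all $I\models\Sigma$. Containment of conjunctive queries under inclusion dependencies is the same over finite and arbitrary instances [26], so our results hold under both readings.

## 4 Problem Statement and Main Results

The *rewriting problem* asks, given $q$, $\mathcal F$ and $\Sigma$, whether $q$ has a rewriting. We first define the restrictions that make it tractable, and then state the results.

### 4.1 Rigid queries and narrow functions

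A class of queries is *tractable* if one can decide $\bar t\in q(I)$ in polynomial time, given $q$ in the class, a tuple $\bar t$ and a finite instance $I$. Examples are the queries without existential variables, and the queries of hypertree width at most a fixed $k$ [16]. For $k=1$, the latter are the acyclic queries.

**Definition 4.1 (Rigid query).** An instance is *rigid* if no element occurs at the same position in two distinct facts. A query is rigid if its body is.

Self-join-free queries, which use each relation at most once, are rigid. So are some others, such as $q(x)\leftarrow r(a,y),r(y,x)$.

**Definition 4.2 (Narrow function).** Linking atoms that share an existential variable divides the body of a function into *pieces*. The function is *$k$-narrow* if each component has hypertree width at most $k$ and each piece contains at most $k$ head variables.

The condition on pieces is essentially the weak head arity of [15]. Path functions are 2-narrow, whatever their number of outputs.

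### 4.2 Result statements

Our main result is the following.

**Theorem 4.3.** *Fix a tractable class $\mathcal Q$ and an integer $k$. The rewriting problem under UIDs, for queries $q\in\mathcal Q$ and single-input functions, is in PTIME in each of these cases:*

*(a) $q$ is rigid;*

*(b) all functions are $k$-narrow.*

*It is PTIME-hard already for atomic queries and path functions.*

Each case contains the setting of [25], taking $k=2$ in (b). Case (a) puts no condition on the function bodies, which may be cyclic or disconnected and may contain constants. The same algorithm settles the general problem.

**Theorem 4.4.** *For arbitrary queries, the rewriting problem under UIDs is NP-complete for single-input functions, and EXPTIME-complete for arbitrary functions. It is EXPTIME-hard already for atomic queries and functions whose bodies are paths of binary atoms, with at most two inputs.*

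Theorem 4.3(a) therefore fails with two inputs. Unless P = NP, its other hypotheses cannot simply be dropped either.

**Proposition 4.5.** *For single-input functions, the rewriting problem is NP-hard in each of these cases:*

1. *arbitrary self-join-free queries, without dependencies;*
2. *one fixed non-rigid query with no existential variables, without dependencies;*
3. *an atomic query, with fixed inclusion dependencies that export two variables.*

We next turn to producing plans. A *straight-line program* is an acyclic context-free grammar with one production per nonterminal. It describes a single word, possibly of exponential length.

**Theorem 4.6.** *Consider an atomic query, a set of UIDs, and connected functions with exactly one input each. If a rewriting exists, one can compute in polynomial time a straight-line program for the sequence of calls of a rewriting with the fewest calls. There are inputs with $O(n)$ path functions of bounded length and $O(n)$ UIDs for which this minimum is at least $2^n$.*

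The verification and enumeration results of [25] extend as well.

**Proposition 4.7.** *Under UIDs and for arbitrary functions, the rewritings of any query can be enumerated up to renaming of variables. For rigid queries from a fixed tractable class, one can decide in polynomial time whether a given plan is a rewriting.*

## 5 Algorithm

We first characterize rewritability by a test on an infinite instance. We then show that the test only needs a part of polynomial size, the *window*, provided that we know which elements of the window can be obtained by calls and which functions can be called at all. The calls that establish this may go far outside the window, and we follow them with a pushdown machine.

### 5.1 Defining the chase and the revealed instance

We use the restricted chase $\mathrm{ch}(I)$ [1, 17], and name its new elements, the *nulls*, by words. Each $e\in\mathrm{dom}(I)$ counts as a one-letter word, and $\mathrm{pos}(e)$ is the set of positions that it occupies in $I$.

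Whenever $w$ is an element and $R[i]\notin\mathrm{pos}(w)$ satisfies $p\leadsto R[i]$ for some $p\in\mathrm{pos}(w)$, we add one $R$-fact. It has $w$ at position $i$. At each position $j\neq i$ it has the null $w\gamma$, where $\gamma$ is the letter $(R,i,j)$, and we set $\mathrm{pos}(w\gamma)=\{R[j]\}$.

We call $w$ the *parent* of this fact, and the first letter of $w$ its *root*. The fact is the *birth fact* of the nulls that it introduces. The *cone* of a null $w$ consists of the added facts whose parent has $w$ as a prefix. If two nulls $w,w'$ end with the same letter, the *shift* $wu\mapsto w'u$ is an isomorphism between their cones.

From now on, $D$ is the body of the query $q(\bar x)$, and $C=\mathrm{ch}(D)$.

**Definition 5.1 (Revealed instance).** The set $\mathrm{Acc}$ of *accessible* elements is the least subset of $\mathrm{dom}(C)$ with two properties. It contains the constants of $q$. If it contains the input values of a match of a function body in $C$, then it contains the output values.

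A component of a function is *live* if it has a match in $C$ that sends its inputs into $\mathrm{Acc}$. A function is *active* if all its components are live. A match $h$ in $C$ of a component $P$ is *available* if $P$ belongs to an active function and $h$ sends the inputs of $P$ into $\mathrm{Acc}$.

Let $h^*$ agree with $h$ on head variables, and send each existential variable $z$ to a new element $(z,h)$. The *revealed instance* $E$ is the union of the sets $h^*(P)$ over all available matches.

The available matches are exactly the restrictions to components of the matches of whole bodies with accessible inputs. When we chase $E$, all its elements count as single letters, so the nulls of this second chase are new.

**Lemma 5.2.** *The query $q$ has a rewriting iff $\bar x\in q(\mathrm{ch}(E))$.*

### 5.2 Defining the window

Let $I$ be finite. For each letter $\gamma$ that ends some null of $\mathrm{ch}(I)$, fix a shortest such null $w_\gamma$. The letters that can follow a word depend only on its last letter, so a graph search finds these nulls in polynomial time. Let $K_0(I)$ consist of $\mathrm{dom}(I)$ and the $w_\gamma$.

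**Lemma 5.3.** *Given a finite instance $I$, a finite set $X$ with $\mathrm{dom}(I)\subseteq X\subseteq\mathrm{dom}(\mathrm{ch}(I))$, and a list of connected sets of atoms, one can compute in polynomial time a set $X'\supseteq X$ of elements of $\mathrm{ch}(I)$ with the following property. Every match in $\mathrm{ch}(I)$ of a listed set whose image meets $X$ has its image inside $X'$.*

**Definition 5.4 (Window).** Apply Lemma 5.3 to $D$, $K_0(D)$ and the components of $q$, obtaining $K_1$. Apply it to $D$, $K_1$ and the components of the functions, obtaining $K$. The *window* $W$ consists of the facts of $C$ whose elements all lie in $K$.

Let $E_W$ be the union of the sets $h^*(P)$ over the available matches with $h(P)\subseteq W$. Let $E^\circ$ consist of $E_W$ and one copy of the body of each active function, with all variables replaced by new elements.

**Lemma 5.5.** *We have $\bar x\in q(\mathrm{ch}(E))$ iff $\bar x\in q(\mathrm{ch}(E^\circ))$.*

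### 5.3 Defining the algorithm

To build $E^\circ$, we need $\mathrm{Acc}\cap K$ and the live components. We approximate them from below by a set $S\subseteq K$ and a set $L$ of components.

A component is *enabled* if all components of its function are in $L$. A match of a component in $C$ is *far* if its image avoids $\mathrm{dom}(D)$. By the choice of $K$, every match of a function component is far or lies in $W$. Let $\mathrm{cl}(S,L)$ be the least superset of $S$ that contains the output values of a far match of an enabled component whenever it contains the input values.

**Input:** a query $q(\bar x)$, functions $\mathcal F$, and UIDs $\Sigma$.

**Output:** whether $q$ has a rewriting.

1. Compute $K$ and $W$. Let $S$ be the set of constants of $q$, and let $L=\emptyset$.
2. Apply the following rules until neither can change $(S,L)$.
   - **(W)** Take a match in $W$ of a function component $P$ with its inputs in $S$. Add $P$ to $L$. If $P$ is enabled, add the output values to $S$.
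   - **(F)** Add $\mathrm{cl}(S,L)\cap K$ to $S$. Add to $L$ every function component that has a far match with its inputs in $\mathrm{cl}(S,L)$.
3. Build $E^\circ$ from $S$ and $L$.
4. Accept iff $\bar x\in q(\mathrm{ch}(E^\circ))$.

**Lemma 5.6.** *Throughout Step 2, we have $S\subseteq\mathrm{Acc}$ and all members of $L$ are live. The pair $(S,L)$ changes polynomially many times. At the end, $S=\mathrm{Acc}\cap K$ and $L$ is the set of live components. Rule (F) can be applied in exponential time, and in polynomial time if the functions are single-input.*

Lemmas 5.2, 5.5 and 5.6 show that the algorithm is correct for all queries and functions. Appendix C bounds its running time in each case.

## 6 Conclusion

Under UIDs, rewriting an atomic query is tractable for all single-input conjunctive functions, and EXPTIME-complete once functions may have two inputs. For single-input functions, tractability extends to rigid queries from any tractable class, and the problem for arbitrary queries is NP-complete. We have not implemented the algorithm. We leave open the exact complexity under wider inclusion dependencies, and in the presence of functional dependencies.

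## Appendix A. Properties of the Chase

This appendix collects the tools on the chase. Appendix B proves the remaining lemmas of Section 5, Appendix C the upper bounds, and Appendix D the lower bounds.

### A.1 Basic properties

The following properties come directly from the construction.

**(C1)** The instance $\mathrm{ch}(I)$ satisfies $\Sigma$, because $\Sigma$ is transitively closed. Every homomorphism from $I$ to a model of $\Sigma$ extends to $\mathrm{ch}(I)$, one added fact at a time. Hence a query $p(\bar y)\leftarrow P$ is contained in a query $p'$ under $\Sigma$ iff $\bar y\in p'(\mathrm{ch}(P))$.

**(C2)** A null occurs at a given position in at most one fact. If $I$ is rigid, then so is $\mathrm{ch}(I)$.

**(C3)** Let $w$ be a null. Its birth fact is the only fact outside its cone that contains a word with prefix $w$. So a match of a connected set that does not use this birth fact either lies in the cone or uses no word with prefix $w$. In particular, if the image of a connected set avoids $\mathrm{dom}(I)$, the match lies in the cone of a shortest element of the image, because the birth fact of that element contains a shorter word.

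**(C4)** If the birth fact of $w$ is an $R$-fact, the cone of $w$ maps homomorphically to every model of $\Sigma$ in which $R$ is nonempty. To see this, send $w$ to an element at the position in $\mathrm{pos}(w)$ and extend as in (C1).

**(C5)** The set of nonempty relations of $\mathrm{ch}(I)$ depends only on that of $I$. It is the closure of the latter under passing from $R$ to $R'$ when some $R[i]\leadsto R'[j]$ is in $\Sigma$.

We also use that, in a rigid instance, a match of a connected set is determined by the value of any one variable. In a finite rigid instance, these matches can thus be listed in polynomial time.

**Lemma A.1.** *Let $g$ be a match of $P$ in $\mathrm{ch}(I)$, and let $Y$ be the set of roots of the added facts in $g(P)$.*

1. *Suppose that $I'\subseteq I$ contains $g(P)\cap I$, and that each $e\in Y$ occupies the same positions in $I'$ as in $I$. Then $g$ is a match in $\mathrm{ch}(I')$. There is such an $I'$ with at most $|P|(m+1)$ facts, where $m$ is the number of positions of the schema.*
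2. *If $P$ is connected and the image of $g$ meets $\mathrm{dom}(I)$, then the image contains $Y$.*

*Proof.* The added facts with root $e$ depend only on $e$ and $\mathrm{pos}(e)$. Preserving $\mathrm{pos}(e)$ takes one fact per position. This proves (1).

For (2), suppose that $e\in Y$ is not in the image. Then any fact of $g(P)$ with root $e$ contains only nulls that begin with $e$. Every fact sharing such a null is again an added fact with root $e$. By connectedness, the image contains only nulls, a contradiction. ∎

### A.2 Proof of Lemma 5.3

Only polynomially many facts of $\mathrm{ch}(I)$ contain an element of $X$, and we can list them. For each such fact $\varphi$, each listed set $P$, and each atom $\alpha\in P$ over the relation of $\varphi$, we perform the following run.

First assign the variables of $\alpha$ according to $\varphi$. Then, while some unprocessed atom $\beta$ contains a variable whose assigned value is outside $X$, look for the fact that has this value at the corresponding position. The value is a null, so by (C2) there is at most one such fact. Use it to assign the remaining variables of $\beta$. Stop if the fact does not exist or an assignment is inconsistent.

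A run has at most $|P|$ steps, and each step lengthens words by at most one letter. Let $X'$ consist of $X$ and all values assigned in all runs. It is computed in polynomial time.

Now let $h$ be a match of $P$ whose image meets $X$, and let $y$ be a variable of $P$. Choose a shortest sequence of atoms $\alpha_0,\dots,\alpha_\ell$ such that $h(\alpha_0)$ contains an element of $X$, consecutive atoms share a variable, and $y$ occurs in $\alpha_\ell$. By minimality, the shared variables have their values outside $X$. The run started from $\alpha_0$ and $h(\alpha_0)$ agrees with $h$ at every step, by uniqueness. So it never stops early, and it processes every $\alpha_i$. Thus $h(y)\in X'$. ∎

### A.3 Evaluating a query on the chase

**Lemma A.2.** *Given a finite instance $I$ and a query $p$, one can compute in polynomial time an instance $J\subseteq\mathrm{ch}(I)$ such that $p(J)$ and $p(\mathrm{ch}(I))$ contain the same tuples over $\mathrm{dom}(I)$.*

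*Proof.* Apply Lemma 5.3 to $K_0(I)$ and the components of $p$. Let $J$ consist of the facts of $\mathrm{ch}(I)$ over the resulting set.

Consider a match of $p$ that sends the head into $\mathrm{dom}(I)$. A component whose image meets $\mathrm{dom}(I)$ is already mapped into $J$. Any other component has no constant and no head variable. By (C3), it is mapped into the cone of an element $w$ of its image. Shift this cone to that of $w_\gamma$, where $\gamma$ is the last letter of $w$. The new match of the component meets $K_0(I)$, so it lies in $J$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.2

Let $\pi$ be a rewriting. As $\bar x\in q(C)$, there is a match $g$ of $\pi$ in $C$ that returns $\bar x$. It induces a match of the function body for each call. Every constant of $\pi$ occurs in $C$, and hence in $q$. By induction along the plan, all input values of these matches are accessible, so their restrictions to components are available.

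Let $E_\pi\subseteq E$ be the union of the corresponding sets $h^*(P)$. Keep the values of $g$ on the variables of the calls, and send each existential variable to its element $(z,h)$. This is a match of $\pi$ in $E_\pi$. Therefore

$$\bar x\in\pi(\mathrm{ch}(E_\pi))=q(\mathrm{ch}(E_\pi)),\tag{1}$$

and $\bar x\in q(\mathrm{ch}(E))$ follows by (C1).

Conversely, let $\bar x\in q(\mathrm{ch}(E))$. By Lemma A.1, we have $\bar x\in q(\mathrm{ch}(E'))$ for a union $E'$ of finitely many sets $h^*(P)$. Extend each of these $h$ to a match of the whole function body with accessible inputs. Every accessible element has a finite derivation. So we can add finitely many matches, and order them all so that each input value is a constant or an output value of an earlier match.

Turn each match into a call, using its values on the head variables and reading the non-constant elements of $C$ as variables. The elements of $\bar x$ occur in $E'$, and hence in the calls. We obtain a plan $\pi$ with head $\bar x$.

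The instance $E'$ maps to the body of $\pi$ by a homomorphism that fixes $\bar x$, so $\pi$ is contained in $q$ by (C1). The chosen matches together form a match of $\pi$ in $C$ that returns $\bar x$, so $q$ is contained in $\pi$. ∎

### B.2 Proof of Lemma 5.5

The body of each active function has a match in $E$. So $E^\circ$ maps to $E$ by a homomorphism that fixes the elements of $C$, and (C1) gives the implication from right to left.

For the converse, let $g$ be a match of $q$ in $\mathrm{ch}(E)$ that fixes $\bar x$. The map that fixes the elements of $C$ and sends $(z,h)$ to $h(z)$ is a homomorphism from $E$ to $C$. Extend it to $\rho:\mathrm{ch}(E)\to C$.

For each component $Q$ of $q$, we find a match in $\mathrm{ch}(E^\circ)$ that fixes its head variables. Observe that $E$ and $E^\circ$ have the same nonempty relations, namely those that occur in active functions.

**Case 1: $g(Q)$ avoids $\mathrm{dom}(E)$.** Then $Q$ has no constant and no head variable. By (C3), $g(Q)$ lies in the cone of a null of $\mathrm{ch}(E)$. By (C5), the relation of the birth fact of that null is nonempty in $\mathrm{ch}(E^\circ)$. We conclude by (C4).

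In the remaining cases, $g(Q)$ meets $\mathrm{dom}(E)$. If $\rho g(Q)$ avoids $\mathrm{dom}(D)$, let $w$ be a shortest element of $\rho g(Q)$, let $\gamma$ be its last letter, and let $R$ be the relation of its birth fact. Then $Q$ again has no constant and no head variable, and $\rho g(Q)$ lies in the cone of $w$.

**Case 2: $\rho g(Q)$ avoids $\mathrm{dom}(D)$, and $R$ occurs in an active function.** Then $R$ is nonempty in $E^\circ$, and we conclude by (C4).

**Case 3: all other situations.** We first construct a map $\sigma:\mathrm{dom}(C)\to\mathrm{dom}(C)$ that fixes $\mathrm{dom}(D)$ and satisfies:

- (i) if $h$ is an available match, then so is $\sigma h$;
- (ii) $\sigma\rho g$ is a match of $Q$ in $C$ whose image meets $K_0(D)$.

If $\rho g(Q)$ meets $\mathrm{dom}(D)$, take the identity. Otherwise, set $\sigma(wu)=w_\gamma u$ and let $\sigma$ fix all other elements. Then (ii) holds because shifts are isomorphisms.

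To prove (i) for this $\sigma$, recall that $R$ occurs in no active function. So no match of a component of an active function uses the birth fact of $w$. By (C3), $\sigma$ either shifts such a match as a whole or leaves it unchanged. Hence $\sigma$ sends matches of active functions to matches. Every step in the derivation of an accessible element uses an active function, and $\sigma$ fixes the constants. Induction on derivations gives $\sigma(\mathrm{Acc})\subseteq\mathrm{Acc}$, and (i) follows.

Now let $Z$ be the set of elements of $\mathrm{dom}(E)$ that occur in $g(Q)$. Let $E'$ be the union of those sets $h^*(P)$, with $h$ available, that contain an element of $Z$. It includes every fact of $E$ that contains an element of $Z$. By both parts of Lemma A.1, $g$ is a match of $Q$ in $\mathrm{ch}(E')$.

By (ii) and the choice of $K_1$, we have $\sigma\rho(Z)\subseteq K_1$. Suppose that $h^*(P)$ contains $e\in Z$. Since $\rho h^*=h$, the image of $\sigma h$ contains $\sigma\rho(e)\in K_1$. By (i) and the choice of $K$, the match $\sigma h$ is available and lies in $W$.

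Consequently, the map that acts as $\sigma$ on the elements of $C$ and sends $(z,h)$ to $(z,\sigma h)$ is a homomorphism from $E'$ to $E_W$. It fixes the head variables of $Q$. Extend it to a homomorphism from $\mathrm{ch}(E')$ to $\mathrm{ch}(E^\circ)$, and compose with $g$. This is the required match. ∎

### B.3 Proof of Lemma 5.6

We use pushdown machines without an input tape. Their moves push or pop explicitly given words, and may branch existentially or universally. A configuration is accepted if it has a finite computation tree whose leaves are all accepting. The following is known.

**Fact B.1.** *Deciding whether a given machine accepts a given configuration is EXPTIME-complete [9, 10, 22, 27]. Without universal branching, it is PTIME-complete [9, 18].*

**Correctness.** Suppose that $S\subseteq\mathrm{Acc}$ and that the members of $L$ are live. Then enabled components belong to active functions. Their matches with accessible inputs are therefore available, and have accessible outputs. Thus $\mathrm{cl}(S,L)\subseteq\mathrm{Acc}$, and both rules preserve the invariant. Each change adds an element of $K$ or a component, so there are polynomially many changes.

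At the end, put $A=\mathrm{cl}(S,L)$. Rule (F) gives $A\cap K=S$. Consider a match of a function component $P$ with inputs in $A$. Either it is far, or it lies in $W$ and has its inputs in $S$. In both cases $P\in L$, and the outputs are in $A$ if $P$ is enabled.

Apply this to a match of a whole body with inputs in $A$. All its components are in $L$, so all are enabled, so all its outputs are in $A$. As $A$ contains the constants of $q$, we get $\mathrm{Acc}\subseteq A$. Hence $S=\mathrm{Acc}\cap K$, and every live component is in $L$.

**Applying rule (F).** A *template* for a component $P$ is a pair $(\gamma,h)$, where $h$ is a match of $P$ in the cone of $w_\gamma$ whose image contains $w_\gamma$. Cones are rigid by (C2), so $h$ is determined by the choice of a variable sent to $w_\gamma$. We can thus list all templates in polynomial time, whether or not $q$ is rigid. By (C3), the far matches are exactly the shifts of the templates $(\gamma,h)$ to nulls that end in $\gamma$.

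We build a machine with a state *test*, in which the stack holds an element of $C$ with its last letter on top. In this state, the machine chooses one of two actions.

- It pops a word of $S$ and accepts. Letters of $\mathrm{dom}(D)$ occur only at the bottom of the stack, so this is possible iff the stack content is in $S$.
- It chooses a template $(\gamma,h)$ of an enabled component and an output $y$, with $h(y)=w_\gamma v$. It pops $\gamma v$. It then branches universally over the inputs $x$ of the component: if $h(x)=w_\gamma u$, it pushes $\gamma u$ and returns to *test*. If there are no inputs, it accepts.

If the second action succeeds on the stack $t\gamma v$, then $t\gamma$ is a null of $C$. The new stacks are exactly the input values of the shift of $h$ to $t\gamma$. Accepting computation trees are therefore the derivations of membership in $\mathrm{cl}(S,L)$. Running the machine on each element of $K$ gives $\mathrm{cl}(S,L)\cap K$.

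To decide whether $P$ has a far match with inputs in $\mathrm{cl}(S,L)$, we add an initial phase. The machine chooses a template $(\gamma,h)$ for $P$, and pushes an arbitrary null that ends in $\gamma$, remembering the last letter pushed in its state. It then branches universally over the input values $w_\gamma u$, pushes $u$, and enters *test*. Again, it accepts if there are no inputs.

These machines have polynomial size. For single-input functions they need no universal branching. Fact B.1 gives both time bounds. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Upper bounds in Theorem 4.3

Step 1 and rule (F) take polynomial time. By Lemma A.2 and the tractability of $\mathcal Q$, Step 4 takes time polynomial in the sizes of the input and of $E^\circ$. It remains to treat rule (W) and Step 3.

In case (a), the window $W$ is rigid by (C2). We can list all matches in $W$ of all function components in polynomial time. This suffices both to apply (W) and to build $E^\circ$.

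In case (b), the bound on hypertree width lets us decide in polynomial time whether a partial assignment extends to a match of a component in $W$ [16]. To apply (W), we try each value in $S$ for the input, if there is one. We test it alone, and together with each value in $K$ for each single output.

For Step 3, note that $E_W$ is a union of sets $h^*(B)$, where $B$ is a piece. Distinct such sets share only elements of $C$. If $h_1$ and $h_2$ agree on the head variables of $B$, then $h_1^*(B)$ and $h_2^*(B)$ differ only in the names of their new elements. So we may keep one set for each piece and each tuple of head values. The result is homomorphically equivalent to $E_W$ by maps that fix the elements of $C$, and by (C1) the outcome of Step 4 is unchanged.

Each piece has at most $|K|^k$ candidate tuples. We test each of them as above, trying all input values in $S$. ∎

### C.2 Upper bounds in Theorem 4.4

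For arbitrary functions, we list the matches in $W$ by exhaustive search. With Lemma 5.6, Steps 2 and 3 then take exponential time. Lemma A.2 reduces Step 4 to evaluating $q$ on an instance of exponential size. Trying all assignments takes exponential time.

For single-input functions, we proceed nondeterministically.

1. Guess polynomially many rule applications, with the match used in each application of (W), and carry them out.
2. Guess polynomially many matches in $W$ of enabled components, with inputs in $S$.
3. Let $E'$ consist of their sets $h^*(P)$, and of a new copy of the body of each function whose components are all in $L$.
4. Guess a match witnessing $\bar x\in q(\mathrm{ch}(E'))$ in the instance given by Lemma A.2.

The invariant of Lemma 5.6 gives $E'\subseteq E^\circ$, so acceptance implies that a rewriting exists. Conversely, suppose that a rewriting exists. Some sequence of guesses reaches the final pair $(S,L)$. By Lemma A.1, polynomially many facts of $E^\circ$ suffice for the last test. Hence some run accepts, and the problem is in NP. ∎

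### C.3 Upper bound in Theorem 4.6

Let the query be $q(x)\leftarrow r(a,x)$. Consider words

$$(f_1,y_1)\cdots(f_{\ell-1},y_{\ell-1})\,(f_\ell,\alpha),$$

where $y_i$ is an output of $f_i$, and $\alpha$ is an atom of $f_\ell$ without existential variables. Call such a word *successful* if there are matches $h_i$ of $f_i$ in $C$ such that $h_1$ has input value $a$, each $h_{i+1}$ has input value $h_i(y_i)$, and $h_\ell(\alpha)=r(a,x)$.

A successful word describes a plan with $\ell$ calls. We call $f_1$ on $a$, and each $f_{i+1}$ on the output $y_i$ of the previous call, using new variables for all outputs. We then take the two terms that instantiate $\alpha$ in the last call. We replace the first by $a$ throughout, and return the second, which we name $x$. The body of this plan contains $r(a,x)$, and the $h_i$ map it to $C$ while fixing $x$. So it is a rewriting.

Conversely, let $\pi$ be any rewriting. By equation (1), the fact $r(a,x)$ is in $\mathrm{ch}(E_\pi)$. Every added binary fact contains a new null, so $r(a,x)\in E_\pi$. Hence the match of some call sends an atom without existential variables to $r(a,x)$. The input value of each call is $a$ or an output value of an earlier call. Following these values backwards gives a successful word that is no longer than $\pi$. It therefore suffices to find a shortest successful word.

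The successful words are recognized by a pushdown automaton of polynomial size. Its stack holds the current input value, initially $a$. On reading $(f,y)$, it does one of the following.

- It chooses a match of $f$ in $W$, pops the input value, and pushes the value of $y$.
- It chooses a template $(\gamma,h)$ for $f$ with input value $w_\gamma u$ and $h(y)=w_\gamma v$, and replaces the suffix $\gamma u$ by $\gamma v$.

On reading $(f,\alpha)$, it pops the input value of a match of $f$ that sends $\alpha$ to $r(a,x)$, and accepts. Every such match lies in $W$. As $W$ is rigid, all these moves can be listed in polynomial time.

Convert the automaton to a context-free grammar by the standard polynomial construction. Knuth's algorithm [20] computes the length of a shortest word for each productive nonterminal, together with an acyclic choice of productions that attains these lengths. The lengths have polynomially many bits, so this takes polynomial time. The chosen productions form the required straight-line program. ∎

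### C.4 Proof of Proposition 4.7

Let $\pi$ have head $\bar y$ and body $P$. By (C1), it is a rewriting iff $\bar x\in\pi(C)$ and $\bar y\in q(\mathrm{ch}(P))$. Lemma A.2 reduces both tests to evaluation on instances of polynomial size. So we can enumerate the rewritings by testing, in order of length, all plans whose constants occur in $q$.

If $q$ is rigid, the first instance is rigid, and we evaluate $\pi$ on it component by component in polynomial time. If $q$ belongs to a fixed tractable class, the second test is polynomial too. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Lower bounds from pushdown machines (Theorems 4.3, 4.4 and 4.6)

One reduction gives the PTIME-hardness, the EXPTIME-hardness and the bound on plan length.

**Stack systems.** A *stack system* has a finite set of states, two of which are designated $s_0$ and $s_f$. It derives pairs $(s,w)$ with $w\in\{0,1\}^*$, starting from the axiom $(s_0,\varepsilon)$. Each rule applies to all $w$, and has one of three forms, where $b$ is a bit:

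$$(s,w)\vdash(t,wb),\qquad (s,wb)\vdash(t,w),\qquad (s,w),(s',w)\vdash(t,w).$$

Deciding whether $(s_f,\varepsilon)$ is derivable is EXPTIME-hard, and it is PTIME-hard without rules of the third form.

To see this, put a machine from Fact B.1 into the usual normal form, by coding stack letters in binary and adding intermediate states. Each move then pushes a bit, pops a given bit, or splits universally into two states. The machine starts in $s_f$ with an empty stack and first pushes the given configuration. It accepts only in $s_0$, after emptying the stack. If we read $(s,w)$ as "the machine accepts from state $s$ with stack $w$", then pops, pushes and splits give the three forms of rules.

**The reduction.** We use binary relations $r$, $d_0$, $d_1$, and $e_s$ for each state $s$. The query is $q(x)\leftarrow r(a,x)$. The UIDs are all $p\leadsto p'$ with

$$p\in\{r[1],d_0[2],d_1[2]\},\qquad p'\in\{d_0[1],d_1[1]\}\cup\{e_s[1]: s\text{ a state}\}.$$

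Then $C$ consists of the fact $r(a,x)$, an infinite binary tree of facts $d_b(n_w,n_{wb})$ with $n_\varepsilon=a$, and one fact $e_s(n_w,\langle s,w\rangle)$ for each $s$ and $w$. Here the $\langle s,w\rangle$ are distinct nulls.

Each rule gives one function, according to its form:

$$\begin{aligned}
f(\underline u,v)&\leftarrow e_s^-(u,z),\ d_b(z,z'),\ e_t(z',v),\\
f(\underline u,v)&\leftarrow e_s^-(u,z),\ d_b^-(z,z'),\ e_t(z',v),\\
f(\underline u,\underline{u'},v)&\leftarrow e_s^-(u,z),\ e_t(z,v),\ e_t^-(v,z'),\ e_{s'}(z',u').
\end{aligned}$$

We add two more functions:

$$\mathit{init}(\underline u,v)\leftarrow e_{s_0}(u,v),\qquad \mathit{fin}(\underline u,y,z)\leftarrow e_{s_f}^-(u,y),\ r(y,z).$$

All bodies are paths, and only rules of the third form need two inputs. The construction takes logarithmic space.

The matches in $C$ of a rule function correspond exactly to the applications of its rule: the inputs are the premises and the output is the conclusion. The function *fin* has a single match, with input $\langle s_f,\varepsilon\rangle$ and outputs $a$ and $x$. No function outputs a node $n_w$ other than $a$, so *init* contributes only $\langle s_0,\varepsilon\rangle$. Hence $\langle s,w\rangle$ is accessible iff $(s,w)$ is derivable.

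The relation $r$ occurs only in *fin*, and the chase adds no $r$-fact. So $r(a,x)\in\mathrm{ch}(E)$ iff $\langle s_f,\varepsilon\rangle$ is accessible. By Lemma 5.2, a rewriting exists iff $(s_f,\varepsilon)$ is derivable. This proves the PTIME-hardness in Theorem 4.3 and the EXPTIME-hardness in Theorem 4.4.

**Long plans.** Take states $\mathit{in}_i,\mathit{mid}_i,\mathit{out}_i$ for $1\le i\le n$, and one more state $\mathit{in}_0=\mathit{out}_0$. Let $s_0=\mathit{in}_n$ and $s_f=\mathit{out}_n$. For $1\le i\le n$, the rules are

$$\begin{aligned}
(\mathit{in}_i,w)&\vdash(\mathit{in}_{i-1},w0),&\qquad(\mathit{out}_{i-1},w0)&\vdash(\mathit{mid}_i,w),\\
(\mathit{mid}_i,w)&\vdash(\mathit{in}_{i-1},w1),&(\mathit{out}_{i-1},w1)&\vdash(\mathit{out}_i,w).
\end{aligned}$$

At most one rule applies to any pair. The unique derivation traverses the binary tree of depth $n$, and visits $(\mathit{in}_0,w)$ for every $w\in\{0,1\}^n$ before it reaches $(s_f,\varepsilon)$. So a rewriting exists. Every successful word in the sense of Appendix C.3 must follow this derivation, one rule per letter, before its first use of *fin*. Every rewriting therefore has at least $2^n$ calls. ∎

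### D.2 Proof of Proposition 4.5

We reduce from Exact Cover and from 3-colourability of connected graphs with at least one edge. Both problems are NP-complete [14]. Either of the first two reductions also gives the NP-hardness in Theorem 4.4.

**(1)** Let $\mathcal T$ be a family of nonempty subsets of a finite set $U$. Take a variable $y_T$ for each $T\in\mathcal T$. For $e\in U$, let $\bar y_e$ list the variables $y_T$ with $e\in T$. The query has an empty head and the atoms $R_e(a,\bar y_e)$ for $e\in U$, so it is self-join-free.

For each $T$, the function $f_T$ has the atoms $R_e(u,\bar y_e)$ for $e\in T$. Its input is $u$, the variable $y_T$ is existential, and the other variables are outputs. This function has exactly one match in $C=D$, and that match is available.

Thus, for each $T$ and each $e\in T$, the instance $E$ contains the fact $R_e(a,\bar y_e)$ with $y_T$ replaced by a new element $y'_T$. A match of $q$ in $E$ sends each $y_T$ to $y_T$ or $y'_T$. Such an assignment is a match iff, for each $e$, exactly one $T\ni e$ receives the primed value. By Lemma 5.2, a rewriting exists iff $\mathcal T$ contains an exact cover of $U$.

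**(2)** Let the body of $q(x,y)$ consist of the six atoms $e(t,t')$ with distinct $t,t'\in\{a,x,y\}$. Given a graph $G$, take one function with an atom $e(z_i,z_j)$ for each edge $ij$. One of its variables is the input, and all others are outputs.

The matches of this function in $C=D$ are the 3-colourings of $G$. If there are none, then $E$ is empty. Otherwise, permuting the colours shows first that $x$ and $y$ are accessible, and then that $E=D$. By Lemma 5.2, a rewriting exists iff $G$ is 3-colourable.

**(3)** Take the query $q(x)\leftarrow r(a,x)$ and the dependencies

$$r(u,v)\to\exists w\ t(u,v,w),\qquad t(u_1,u_2,u_3)\to e(u_i,u_j)\quad\text{for all }i\ne j.$$

The only function $f(\underline u,v)$ has the atom $r(u,v)$ and the edge atoms of $G$. One vertex variable is identified with $u$, and the others are existential.

In every model, the first element of an $r$-fact lies in a homomorphic image of the triangle. So $f(a,x)$ is a rewriting if $G$ is 3-colourable. Otherwise, consider the model formed by $r(a,b)$, $t(a,b,c)$ and the six $e$-facts between distinct elements. On this model $q$ returns $b$, while $f$ has no match. Hence no rewriting exists. ∎
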